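# The sharp threshold for estimating the number of spiked eigenvalues under Gamma residual variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Bulk eigenvalue matching analysis (BEMA), due to Ke, Ma and Lin, estimates the number $K$ of spiked eigenvalues of a $p\times p$ covariance matrix whose residual variances are drawn from a Gamma distribution with mean $\sigma^2$ and shape $\theta$. Its existing theory requires these variances to be equal or truncated. For the Gamma model itself, consistency was conjectured when the spikes are of larger order than $\log p$. We prove the conjecture and find the exact threshold. BEMA is consistent once the spikes exceed $(\sigma^2/\theta)[\log p+(\theta-1)\log\log p]$ by a diverging amount, and no estimator is uniformly consistent otherwise. The eigenvectors are arbitrary, $K$ may grow almost linearly, and only $4+\epsilon$ moments are needed. At the threshold, the error of BEMA has a Poisson limit, and we find the minimax probability of recovering $K$. Below the threshold, for Gaussian data and spikes that diverge at any rate, we give a debiased estimator that is asymptotically normal and minimax with the exact constant.

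## 1 Introduction

Many procedures for high-dimensional data need the latent dimension as an input. In the spiked covariance model (Johnstone, 2001), this is the number $K$ of spikes. We observe independent mean-zero vectors $X_1,\ldots,X_n\in\mathbb R^p$, where $\gamma_n=p/n\to\gamma\in(0,\infty)$, with covariance matrix

$$
\Sigma=\sum_{k=1}^K\mu_k\xi_k\xi_k^\top+UDU^\top,\qquad D=\mathrm{diag}(\sigma_1^2,\ldots,\sigma_p^2).\tag{1}
$$

The spikes $\mu_1\ge\cdots\ge\mu_K>0$, the orthonormal vectors $\xi_k$ and the orthogonal matrix $U$ are deterministic and may depend on $n$. The main case is $U=I_p$. Following Ke, Ma and Lin (2023), henceforth KML, we assume

$$
\sigma_j^2\overset{iid}{\sim}\mathrm{Gamma}(\theta,\kappa),\qquad \kappa=\theta/\sigma^2,\tag{2}
$$

with shape $\theta$ and rate $\kappa$. The parameter $\vartheta=(\sigma^2,\theta)$ is unknown.

Existing estimators of $K$ fall into three groups. The first minimizes an information criterion. Bai and Ng (2002) treat spikes of order $p$, and Hu et al. (2020) allow weaker spikes with $K=o(n^{1/3})$. The second looks for a gap in the sample spectrum (Passemier and Yao, 2014; Cai, Han and Pan, 2020). The theory for these two groups is developed for bounded non-spiked eigenvalues, whereas $\|D\|\asymp\log p$ under (2).

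The third group thresholds the sample eigenvalues. Dobriban and Owen (2019) and Fan, Guo and Zheng (2022) use the sample variances for calibration, and they restrict the eigenvectors or the correlation matrix. BEMA instead fits (2) to the bulk eigenvalues and simulates its threshold from the fitted model. KML's consistency theorem for unequal variances (their Theorem 4) assumes that the Gamma law is truncated to a compact subinterval of $(0,\infty)$, that $K$ is fixed, that $\gamma\ne1$, and that all moments are bounded. It also requires the fit to discard only a vanishing fraction of the eigenvalues, while the algorithm in use discards 40%. For Model (2), their Section 4.3 conjectures consistency when $\mu_K\gg\log n$. The recent work of Zeng, Zeng and Zhu (2026) still uses the truncation.

The closest random matrix results are those of Ding, Xie, Yu and Zhou (2023) and Xie (2026), on sample covariance matrices whose observations carry unbounded random weights. After transposition, their setting covers the case $K=0$, $U=I_p$ of ours. The Gumbel limit of the largest null eigenvalue is theirs, and its constant shift appears in Xie (2026). To analyze BEMA we also need to handle many spikes at the same height as the largest residual variances, and to extrapolate a fit from the bulk to that height.

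Let $h$ and $\bar H=1-H$ be the density and survival function of (2). Define

$$
\Lambda(t)=p\bar H(t),\qquad b_n=\kappa^{-1}\bigl[\log p+(\theta-1)\log\log p-\log\Gamma(\theta)\bigr],
$$

so that $\Lambda(b_n+s)\to e^{-\kappa s}$. When all spikes are at least $t$, we obtain the following picture.

| Regime | Optimal performance | Estimator |
|---|---|---|
| $t-b_n\to\infty$ | $K$ is recovered with probability $1-o(1)$ | BEMA |
| $\Lambda(t)\to L\in(0,\infty)$ | $K$ is recovered with limiting probability $e^{-L}L^{\lfloor L\rfloor}/\lfloor L\rfloor!$ | BEMA minus $\lfloor L\rfloor$ |
| $t\to\infty$, $t-b_n\to-\infty$ | The error is asymptotically $N(0,\Lambda(t))$ | Debiased BEMA |

Section 2 describes the estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 BEMA for the general spiked covariance model

Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $n^{-1}\sum_iX_iX_i^\top$, and let $\tilde p=n\wedge p$.

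### 2.1 The limit of the empirical eigenvalues

We use the following facts (Marchenko and Pastur, 1967; Silverstein and Choi, 1995). For $z\in\mathbb C^+$, the equation

$$
z=-\frac1m+\gamma\int\frac{u}{1+um}\,dH(u)\tag{3}
$$

has a unique solution $m(z)\in\mathbb C^+$. It is the Stieltjes transform of a law $F=F_{\gamma,\vartheta}$ on $[0,\infty)$ with mean $\gamma\sigma^2$ and mass $(1-\gamma)_+$ at zero. The function $m$ extends continuously to $\mathbb R\setminus\{0\}$, where $F$ has density $\Im m/\pi$.

For $0<y<\gamma\wedge1$, let $Q(y;\gamma,\vartheta)$ solve $\bar F(Q)=y$. Write $q_k(\vartheta)=Q(k/n;\gamma_n,\vartheta)$.

### 2.2 The algorithm

Fix $\alpha\in(0,1/2)$ and a compact rectangle $\Theta\subset(0,\infty)^2$ containing $\vartheta$. As in KML's theory, we take minimizers, null quantiles and null expectations to be computed exactly.

> **Algorithm 1** (BEMA; Algorithm 2 of KML). *Input:* the sample eigenvalues and $\beta\in(0,1)$.
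>
> Step 1. Let $\hat\vartheta=(\hat\sigma^2,\hat\theta)$ minimize $\sum_{\alpha\tilde p\le k\le(1-\alpha)\tilde p}[\hat\lambda_k-q_k(\vartheta')]^2$ over $\vartheta'\in\Theta$.
>
> Step 2. Let $\hat\lambda_k^*$ be the sample eigenvalues of Gaussian data drawn from (1)–(2) with $K=0$ and parameter $\hat\vartheta$. Let $\hat T_\beta$ be the $(1-\beta)$-quantile of $\hat\lambda_1^*$. Output $\hat K_\beta=\#\{k:\hat\lambda_k>\hat T_\beta\}$.

### 2.3 A debiased algorithm for smaller spikes

Spikes below $b_n$ are mixed in with the largest residual variances. We therefore count both and subtract the expected null count, in the spirit of the empirical null of Efron (2004). Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

> **Algorithm 2** (Debiased BEMA). *Input:* the sample eigenvalues and a lower bound $t$ on the spikes.
>
> Step 1. Compute $\hat\vartheta$ as above. Let $\delta=t^{-1/2}$, let $\hat a$ be the multiple of $\delta$ nearest to $\gamma_n\hat\sigma^2$, and set $f(x)=\chi\bigl(4+(x-t-\hat a)/\delta\bigr)$.
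>
> Step 2. Output the integer $\tilde K$ nearest to $\sum_kf(\hat\lambda_k)-\mathbb E^*\sum_kf(\hat\lambda_k^*)$, where $\mathbb E^*$ is the expectation under the fitted null model with $f$ held fixed.

## 3 Theoretical properties

Throughout, $\vartheta$ and $\alpha$ are fixed, conditions on $\mu_K$ are void if $K=0$, and the following holds.

**Assumption 1.** $X_i=\Sigma^{1/2}Y_i$, where $\Sigma$ follows (1)–(2). The matrix $Y=[Y_1,\ldots,Y_n]^\top$ is independent of $D$ and has independent entries with mean $0$, variance $1$ and $\mathbb E|Y_{ij}|^\nu\le C$, for some $\nu>4$.

This covers both the diagonal residual matrix of KML's general model and the commuting form in their Assumption 1.

### 3.1 Estimation of the parameters

Let $\omega_n=n^{-1/2}$ if $U=I_p$ or $Y$ is Gaussian, and let $\omega_n=n^{-1/9}$ otherwise.

**Theorem 1 (Estimation error of $\hat\sigma^2$ and $\hat\theta$).** *If $K=o(n)$, then $|\hat\vartheta-\vartheta|=O_P(\omega_n+K/n)$.*

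The rate $n^{-1/2}$ is optimal. The data are a randomization of $p$ draws from a regular exponential family, so no estimator has error $o_P(n^{-1/2})$ outside a Lebesgue-null set of parameters (van der Vaart, 1998, Theorem 8.9). Hence the rate $n^{-1+\epsilon}$ that KML anticipate is not attainable. The same argument applies to $\theta$ in the truncated model, so the rate in their Theorem 3 cannot hold as stated for independently drawn variances. We use none of their theorems.

### 3.2 Consistency and the limit law of BEMA

**Theorem 2 (Consistency of $\hat K$).** *Suppose $K=o(n/\log n)$, $\beta\to0$, $\log(1/\beta)=O(\log n)$, and*

$$
\mu_K\ge b_n+\kappa^{-1}\log(1/\beta)+\tau_n,\qquad \tau_n\gg1+\sqrt{K\log^3n/n}.
$$

*Then $\mathbb P(\hat K_\beta=K)\to1$.*

In particular, if $K=O(n/\log^3n)$ and $\mu_K-b_n\to\infty$, then BEMA is consistent when $\beta\to0$ slowly enough. This proves KML's conjecture under a weaker condition than they proposed. Compared with their Theorem 4, there is no truncation, $K$ may grow, $\gamma=1$ is allowed, and $\alpha$ is any constant.

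In practice $\beta$ is fixed. Write $L_\beta=-\log(1-\beta)$.

**Theorem 3 (Poisson limit of $\hat K$).** *Fix $\beta\in(0,1)$. If $K=o(n/\log^3n)$ and $\limsup\Lambda(\mu_K)<L_\beta$, then $\hat K_\beta-K\overset d\to\mathrm{Poisson}(L_\beta)$.*

For such $K$, if $\mu_K-b_n\to\infty$, KML's confidence interval $[\hat K_{\omega/2},\hat K_{1-\omega/2}]$ therefore has limiting coverage $1-\omega/2$. It is valid and conservative.

### 3.3 Spikes below the threshold

**Theorem 4 (Asymptotic normality of $\tilde K$).** *Suppose $Y$ is Gaussian, $K\le\sqrt n$ and $\mu_K\ge t$, where $t\to\infty$ and $\Lambda(t)\to\infty$. Then $(\tilde K-K)/\sqrt{\Lambda(t)}\overset d\to N(0,1)$.*

For example, if $t=r\kappa^{-1}\log p$ with $0<r<1$, the error is of order $p^{(1-r)/2}(\log p)^{(\theta-1)/2}$.

### 3.4 Optimality

Fix $U$. Let $\mathcal M(t,K^*)$ consist of the Gaussian models (1)–(2) with $K\le K^*$ and $\mu_K\ge t$. Define

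$$
P_n^*(r)=\sup_{\check K}\ \inf_{\mathcal M(t,K^*)}\mathbb P(|\check K-K|\le r).
$$

The supremum is over all estimators, including those that use sample eigenvectors and know $\vartheta$ and $U$. Let $\Phi$ be the standard normal distribution function.

**Theorem 5 (Minimax optimality).**

*(a) If $1\le K^*=O(n/\log^3n)$, then $P_n^*(0)\to1$ if and only if $t-b_n\to\infty$.*

*(b) If $\Lambda(t)\to L\in(0,\infty)$ and $1\ll K^*\ll n/\log^3n$, then $P_n^*(0)\to e^{-L}L^{\lfloor L\rfloor}/\lfloor L\rfloor!$. The estimator $\hat K_\beta-\lfloor L\rfloor$ approaches this limit as $\beta\downarrow1-e^{-L}$.*

*(c) If $t\to\infty$, $\Lambda(t)\to\infty$ and $\sqrt{\Lambda(t)}\ll K^*\le\sqrt n$, then $P_n^*(z\sqrt{\Lambda(t)})\to2\Phi(z)-1$ for every $z>0$. The estimator $\tilde K$ attains this limit.*

## 4 Discussion

Under the Gamma model, estimating $K$ is as hard as estimating it from one observation of $K+\mathrm{Poisson}(\Lambda(t))$. The threshold $b_n$ is thus an extreme-value threshold. It differs in kind from the constant thresholds of the standard and truncated models, which are separate models and not special cases of ours.

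The lower bounds are worst-case over eigenvectors. If the spikes are known to be delocalized relative to a diagonal residual matrix, methods based on the correlation matrix can detect smaller ones (Fan, Guo and Zheng, 2022). Algorithm 2 needs the input $t$, and we analyze it only for Gaussian data. We do not claim that the rate $n^{-1/9}$ or the upper limits on $K$ are optimal.

## Appendix: Proofs

Write $d_j=\sigma_j^2$, $a=\gamma_n\sigma^2$ and $\Xi=[\xi_1,\ldots,\xi_K]$, and let $y_j$ be the $j$th column of $Y$. Let $N_A(x)$ be the number of eigenvalues of $A$ exceeding $x$. Put

$$
M=Y\Sigma Y^\top/n,\qquad M_0=YUDU^\top Y^\top/n.
$$

The nonzero eigenvalues of $M$ are the nonzero $\hat\lambda_k$, and $0\le N_M-N_{M_0}\le K$. Constants $c,C$ may change from line to line, and "w.h.p." means with probability tending to one. We use the following standard results.

* **(F1)** For a row or column $y$ of $Y$, a deterministic matrix $B$ and $2\le k\le\nu/2$, we have $\mathbb E|y^\top By-\mathrm{tr}B|^k\le C\|B\|_F^k$ (Bai and Silverstein, 2010, Lemma B.26).
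* **(F2)** For independent centered symmetric matrices $A_i$ of dimension $O(n)$, we have $\mathbb E\|\sum A_i\|^2\le C\log n\,\|\sum\mathbb EA_i^2\|+C\log^2n\,\mathbb E\max_i\|A_i\|^2$ (Tropp, 2016).
* **(F3)** $\mathbb E\|Y\|^2\le Cn$, by Latała (2005) and the Hoffmann-Jørgensen inequality.
* **(F4)** For Gaussian $Y$ and $B\succeq0$, we have $\mathbb E\|YB^{1/2}\|\le\sqrt{n\|B\|}+\sqrt{\mathrm{tr}B}$ (the Chevet–Gordon inequality). This norm exceeds its mean, or its median, by $s$ with probability at most $e^{-s^2/(2\|B\|)}$.
* **(F5)** If $xI-W$ is positive definite, then $N_{W+ZZ^\top}(x)=N_{Z^\top(x-W)^{-1}Z}(1)$, by Sylvester's law of inertia.
* **(F6)** As $u\to\infty$, $\bar H(u)\sim(\kappa u)^{\theta-1}e^{-\kappa u}/\Gamma(\theta)$, uniformly over $\Theta$.

### A.1 Proof of Theorem 1

The first lemma shows that any window of bulk quantiles identifies $\vartheta$. Its description of the support follows ideas of Silverstein and Choi (1995) and Biane (1997).

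**Lemma A.1.** *The set $\mathcal I$ of $x>0$ at which $F$ has positive density is an open interval. The functions $Q$ and $\nabla_\vartheta Q$ are jointly continuous. On any nondegenerate interval of $y$, the function $Q(\cdot;\gamma,\vartheta)$ determines $\vartheta$, and $v\cdot\nabla_\vartheta Q\equiv0$ implies $v=0$.*

*Proof.* With $w=-1/m$, equation (3) reads $z=\psi(w)$, where

$$
\psi(w)=w+\gamma\sigma^2+\gamma\int\frac{u^2\,dH(u)}{w-u}.
$$

Let $J(w)=\gamma\int u^2|w-u|^{-2}dH(u)$. On $\mathbb C^+$,

$$
\Im\psi(w)=(1-J(w))\Im w,\qquad \Re\psi'(w)>1-J(w).\tag{4}
$$

The function $J(s+ib)$ decreases strictly to zero in $b>0$. Its limit as $b\downarrow0$ is infinite for $s>0$ and nondecreasing in $s\le0$. Hence $\mathcal C=\{w\in\mathbb C^+:J(w)=1\}$ is a continuous graph over an interval, and it is connected.

By (4), $\psi$ is real and locally invertible at each $w_0\in\mathcal C$. By uniqueness in (3), the local inverse equals $-1/m$ on $\mathbb C^+$. So $F$ has a positive analytic density near $\psi(w_0)$. Conversely, $x\in\mathcal I$ implies $w(x)\in\mathcal C$. Thus $\mathcal I=\psi(\mathcal C)$ is an open interval, and $Q$ is analytic on $(0,\gamma\wedge1)$. A window of $Q$ therefore determines $F$, then $\psi$, and then $H$.

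By (4) and the implicit function theorem, $m$ is smooth in $(z,\gamma,\vartheta)$ near every point with $z\in\mathbb C^+\cup\mathcal I$. For $x\in\mathcal I$,

$$
\bar F(x)=\frac12+\frac1\pi\int_0^\infty\Re m(x+i\eta)\,d\eta,
$$

and the integrand is $O(\eta^{-2})$ because $F$ has a finite mean. Let a dot denote $v\cdot\nabla_\vartheta$. Differentiating (3) gives $\dot m=-\gamma\,\partial_z\int\log(1+um)\,d\dot H(u)$. This is also $O(\eta^{-2})$, locally uniformly, since $|m'|\le\eta^{-2}$ and $|1+um|\ge\Im m/|m|\ge c$ for $\eta\ge1$. Integrating in $\eta$, and then by parts in $u$, yields

$$
\dot{\bar F}(x)=\gamma\,\mathcal P(w(x)),\qquad \mathcal P(w)=\frac1\pi\int_0^\infty\frac{\Im w}{|w-u|^2}\,\dot{\bar H}(u)\,du.
$$

As $\dot Q=\dot{\bar F}(Q)/F'(Q)$, the continuity claims follow.

Suppose $\dot Q$ vanishes on an interval. By analyticity, $\mathcal P$ vanishes on all of $\mathcal C$. It is the Poisson integral of a continuous function that vanishes on $(-\infty,0]$ and at infinity. By Fatou's lemma, the boundary of the nonempty open set $\{w\in\mathbb C^+:J(w)<1\}$ lies in $\mathcal C\cup(-\infty,0]$. The maximum principle gives $\mathcal P=0$ on this set, and hence on $\mathbb C^+$. So $\dot H=0$. The mean $\sigma^2$ and variance $\sigma^4/\theta$ then have zero derivative, which forces $v=0$. ∎

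**Lemma A.2.** *For a compact interval $I_0\subset\mathcal I$, we have $\sup_{x\in I_0}|n^{-1}\mathbb EN_{M_0}(x)-\bar F_{\gamma_n,\vartheta}(x)|\le C\omega_n$.*

*Proof.* Here $m,w,\psi$ are defined with $\gamma_n$. Let $z=x+i\eta$ with $x\in I_0$, and let $s=n^{-1}\mathbb E\,\mathrm{tr}(M_0-z)^{-1}$. Any law $G$ with Stieltjes transform $s_G$ satisfies Pleijel's inequality

$$
\Bigl|\bar G(x)-\frac12-\frac1\pi\int_{\eta_0}^\infty\Re s_G(x+i\eta)\,d\eta\Bigr|\le C\eta_0|s_G(x+i\eta_0)|.\tag{5}
$$

It follows by integrating $1\{v>0\}-\frac12-\frac1\pi\arctan v=\frac{v}{\pi(1+v^2)}+O(\frac1{1+v^2})$, with $v=(\lambda-x)/\eta_0$, against $G(d\lambda)$.

*The case $U=I_p$.* By rotation invariance this includes Gaussian $Y$. Let $A_j=M_0-d_jy_jy_j^\top/n$ and $g_j=y_j^\top(A_j-z)^{-1}y_j/n$. Since $g_j$ is independent of $d_j$, the Sherman–Morrison formula gives

$$
1+zs=\frac1n\sum_j\mathbb E\Psi(g_j),\qquad\Psi(g)=\int\frac{ug}{1+ug}\,h(u)\,du.
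$$

The function $\Psi$ is bounded on $\mathbb C^+$. Indeed, we may rotate the contour to $\arg u=-\pi/4$, where $|u/(u+1/g)|\le\sqrt2$ and $h$ remains integrable. Cauchy's estimates then give

$$
|\Psi'(s)|\le C/\Im s,\qquad|\Psi(g)-\Psi(s)-\Psi'(s)(g-s)|\le C|g-s|^2/(\Im s)^2.
$$

A rank-one perturbation changes the trace of the resolvent by at most $1/\eta$. Hence $|\mathbb Eg_j-s|\le1/(n\eta)$. With (F1) and the Efron–Stein inequality, it also gives $\mathbb E|g_j-s|^2\le C/(n\eta^2)$. Therefore $1+zs=\gamma_n\Psi(s)+\varepsilon$, that is,

$$
\psi(-1/s)=z-\varepsilon/s,\qquad|\varepsilon|\le\frac{C}{n(\eta\,\Im s)^2}.\tag{6}
$$

For $\eta\ge1$ we have $\eta\,\Im s\ge c$. So $s=m(z-\varepsilon/s)$ and $|s-m|\le C/(n\eta)$. Both $\Re s$ and $\Re m$ are $O(\eta^{-2})$, so $\int_1^\infty|\Re(s-m)|\,d\eta\le C\log n/n$.

For $0\le\eta\le1$, the point $w(z)$ stays in a compact subset of $\mathbb C^+$, and $|\psi'(w(z))|\ge c$ by (4). Hence there is $c_0>0$ such that, by (6), $|w+1/s|\le c_0$ implies $|w+1/s|\le C/(n\eta^2)$. The last bound is below $c_0/2$ for $\eta\ge\eta_0=C_0n^{-1/2}$ with $C_0$ large. By continuity from $\eta=1$, we get $|s-m|\le C/(n\eta^2)$ on $[\eta_0,1]$. Applying (5) to both laws gives the claim.

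*General $U$.* We replace the entries of $Y$ by Gaussians one at a time (Chatterjee, 2006). Let $\mathcal H$ be the symmetric dilation of $YUD^{1/2}/\sqrt n$, and let $\zeta=\sqrt z$. Then

$$
\mathrm{tr}(\mathcal H-\zeta)^{-1}=2\zeta\,\mathrm{tr}(M_0-z)^{-1}-(p-n)/\zeta.
$$

The derivative $\partial\mathcal H/\partial Y_{ij}$ has rank two and norm at most $(\|D\|/n)^{1/2}$. So the third derivative of the left side is at most $12(\|D\|/n)^{3/2}(\Im\zeta)^{-4}$, where $\Im\zeta\ge\eta/(2|z|^{1/2})$. The first two moments match, so the replacement changes $s$ by at most $Cn^{-1/2}(\log n)^{3/2}|z|^{3/2}\eta^{-4}$. Now apply (5) with $\eta_0=n^{-1/9}$. ∎

We now prove the theorem. Sums below run over $\alpha\tilde p\le k\le(1-\alpha)\tilde p$. For large $n$,

$$
\frac1n\sum_k[q_k(\vartheta')-q_k(\vartheta)]^2\ge c|\vartheta'-\vartheta|^2\qquad\text{for all }\vartheta'\in\Theta.\tag{7}
$$

Otherwise there is a sequence $\vartheta_n'$ along which the ratio of the sum on the left to $|\vartheta_n'-\vartheta|^2$, with its factor $1/n$, tends to zero. Pass to a subsequence on which $\vartheta_n'\to\vartheta'$ and $(\vartheta_n'-\vartheta)/|\vartheta_n'-\vartheta|\to v$. The Riemann sums converge. If $\vartheta'\neq\vartheta$, the two quantile functions agree on the window. If $\vartheta'=\vartheta$, then $v\cdot\nabla_\vartheta Q$ vanishes there. Both contradict Lemma A.1.

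Changing one $d_j$ or one row of $Y$ changes $N_{M_0}(x)$ by at most one. Combine McDiarmid's inequality, Lemma A.2, the bound $0\le N_M-N_{M_0}\le K$ and the positivity of the density. For a small constant $s_0$, this gives

$$
\mathbb P\bigl(|\hat\lambda_k-q_k(\vartheta)|>s\bigr)\le2e^{-cns^2}\qquad\text{for }C(\omega_n+K/n)\le s\le s_0.
$$

So w.h.p. all these deviations are at most $s_0$, and their truncations at $s_0$ have second moments $O((\omega_n+K/n)^2)$. By (7), the triangle inequality and the definition of $\hat\vartheta$,

$$
c|\hat\vartheta-\vartheta|^2\le\frac4n\sum_k[\hat\lambda_k-q_k(\vartheta)]^2=O_P\bigl((\omega_n+K/n)^2\bigr).\qquad∎
$$

### A.2 Proof of Theorem 2

The next lemma uses the random-subset decoupling of Bourgain and Tzafriri (1987).

**Lemma A.3.** *Let $V$ be a deterministic $p\times r$ matrix with orthonormal columns, where $1\le r\le n/\log n$, and let $B\succeq0$ be deterministic. Put $Z=YV/\sqrt n$ and $\rho=\sqrt{r\log n/n}$. Then $\mathbb E\|Z^\top Z-I\|\le C\rho$, and*

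$$
\mathbb E\Bigl\|Z^\top\frac{YBY^\top}{n}Z-V^\top BV-\frac{\mathrm{tr}B}{n}I\Bigr\|\le C\|B\|\bigl(\rho+n^{2/\nu-1/2}\bigr).
$$

*Proof.* By (F1),

$$
\bigl(\mathbb E\max_i|Y_i^\top BY_i-\mathrm{tr}B|^2\bigr)^{1/2}\le Cn^{2/\nu}\|B\|_F.\tag{8}
$$

For $T\subset\{1,\ldots,n\}$, let $S_T=n^{-1}\sum_{i\in T}Y_iY_i^\top$ and $S_T^\circ=S_T-\mathbb ES_T$. Apply (F2) to $V^\top S_T^\circ V$. The matrix variance is at most $Cr/n$ by the fourth-moment bound. The largest summand is controlled by (8) with $B=VV^\top$. We obtain

$$
\bigl(\mathbb E\|V^\top S_T^\circ V\|^2\bigr)^{1/2}\le C\rho+C\log n\,(r+n^{2/\nu}\sqrt r)/n\le C\rho.
$$

This proves the first claim. The same bound in dimension $2r$ gives $\mathbb E\|V^\top S_T^\circ G\|\le C\rho\|G\|$ for every deterministic $p\times r$ matrix $G$.

Now $Z^\top(YBY^\top/n)Z=n^{-2}\sum_{i,l}V^\top Y_i(Y_i^\top BY_l)Y_l^\top V$. By (8), the terms with $i=l$ sum to $(\mathrm{tr}B/n)Z^\top Z$, up to an error of expected norm at most $C\|B\|n^{2/\nu-1/2}$. The other terms sum to four times the average, over all subsets $T$, of

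$$
V^\top S_TBS_{T^c}V=\frac{|T||T^c|}{n^2}V^\top BV+V^\top S_T^\circ(BS_{T^c}V)+\frac{|T|}n(BV)^\top S_{T^c}^\circ V.
$$

The first term contributes $(1-1/n)V^\top BV$. The other two have expected norm at most $C\rho\|B\|$, by (F3) and the independence of $S_T$ and $S_{T^c}$. ∎

Let $\ell=(\log n)^{1/3}$. Let $a_\Sigma$ be $1/n$ times the sum of the eigenvalues of $\Sigma$ that do not exceed $\ell$.

**Lemma A.4.** *Let $\Sigma\succeq0$ be deterministic with $N_\Sigma(\ell)=o(n/\log^3n)$. For $x\asymp\log n$ and fixed $\epsilon>0$, w.h.p.*

$$
N_\Sigma(x+\epsilon)\le N_M(x+a_\Sigma)\le N_\Sigma(x-\epsilon).
$$

*Proof.* Split $\Sigma=V\Delta V^\top+B$, where the diagonal matrix $\Delta$ holds the eigenvalues above $\ell$, $BV=0$ and $\|B\|\le\ell$. Then $M=W+Z\Delta Z^\top$, where $W=YBY^\top/n$ has norm $O_P(\ell)$. If $\Delta$ is empty, we are done. Otherwise put $x'=x+a_\Sigma$, and note that $a_\Sigma=O(\ell)$.

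Lemma A.3 gives $Z^\top Z=I+o_P(1/x)$ and $Z^\top WZ=a_\Sigma I+o_P(1)$ in operator norm. Since $\ell^2=o(x)$,

$$
Z^\top(x'-W)^{-1}Z=\frac{Z^\top Z}{x'}+\frac{Z^\top WZ}{x'^2}+O_P\Bigl(\frac{\ell^2}{x^3}\Bigr)=\frac Ix+o_P(x^{-2}).
$$

W.h.p. this matrix lies between $I/(x+\epsilon)$ and $I/(x-\epsilon)$. Apply (F5) with $Z\Delta^{1/2}$. ∎

The lemma holds along every deterministic sequence, so we may apply it conditionally on $D$.

**Lemma A.5.** *Suppose $K=o(n/\log n)$.*

*(i) For fixed $\beta$, we have $\hat T_\beta=u_\beta+a+o_P(1)$, where $u_\beta=b_n-\kappa^{-1}\log L_\beta$. Moreover $\mathbb P(\|M_0\|>\hat T_\beta)\to\beta$.*

*(ii) If $\log(1/\beta)=O(\log n)$, then w.h.p. $\hat T_\beta\le b_n+\kappa^{-1}\log(1/\beta)+C$.*

*Proof.* By Theorem 1, $|\hat\vartheta-\vartheta|=o_P(1/\log n)$. It therefore suffices to study the null quantile along deterministic sequences $\vartheta_n=\vartheta+o(1/\log n)$. For these, (F6) gives $\bar H_{\vartheta_n}(u)\sim\bar H(u)$ whenever $u\asymp\log n$.

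(i) Under $\vartheta_n$, we have $\mathbb EN_D(\ell)\le Cne^{-c\ell}$ and $a_D=a+o_P(1)$. Also $\mathbb P(\|D\|\le b_n+s)\to\exp(-e^{-\kappa s})$. By Lemma A.4,

$$
\mathbb P_{\vartheta_n}(\|M_0\|\le b_n+a+s)\to\exp(-e^{-\kappa s}),
$$

whether or not $Y$ is Gaussian. Both claims follow.

(ii) Let $u=b_n+\kappa^{-1}\log(1/\beta)+C_1$, with $C_1$ so large that $p\bar H_{\vartheta_n}(u)\le\beta/3$. By Chernoff bounds, with probability at least $1-\beta/2$ we have $\|D\|\le u$, $N_D(\ell)\le n/\log^4n$ and $\mathrm{tr}D\le C_2n$. Given any such $D$, Lemma A.4 shows that the median of $\hat\lambda_1^*$ is at most $u+C_2+2$. By (F4), $\hat\lambda_1^*$ exceeds $u+C_2+3$ with conditional probability at most $e^{-cn/\log^2n}<\beta/2$. ∎

We now prove the theorem. Since $\hat\lambda_{K+1}\le\|M_0\|$ and $\hat T_\beta$ is nonincreasing in $\beta$, Lemma A.5(i) gives $\limsup\mathbb P(\hat K_\beta>K)\le\beta'$ for every fixed $\beta'>0$.

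For the other direction, let $K\ge1$, $u=b_n+\kappa^{-1}\log(1/\beta)$ and $Z=Y\Xi/\sqrt n$. Since $M\succeq\mu_KZZ^\top$, Lemma A.3 gives

$$
\hat\lambda_K\ge(u+\tau_n)\bigl(1-O_P(\sqrt{K\log n/n})\bigr).
$$

Here $K\log n/n\to0$ and $u\sqrt{K\log n/n}=o(\tau_n)$. So $\hat\lambda_K\ge u+\tau_n/2$ w.h.p., which exceeds $\hat T_\beta$ w.h.p. by Lemma A.5(ii). ∎

### A.3 Proof of Theorem 3

Since $0\le N_\Sigma-N_D\le K$, we have $N_\Sigma(\ell)=o_P(n/\log^3n)$ and $|a_\Sigma-a_D|\le2\ell K/n\to0$. Write $u=u_\beta$. By Lemmas A.4 and A.5(i), for each $\epsilon>0$, w.h.p.

$$
N_\Sigma(u+\epsilon)\le\hat K_\beta\le N_\Sigma(u-\epsilon)\le K+N_D(u-\epsilon).
$$

For small $\epsilon$ and large $n$, the hypothesis gives $\mu_K\ge u+2\epsilon$. Let $U_+$ consist of the columns of $U$ with $d_j>u+2\epsilon$. Then

$$
\Sigma\succeq(u+2\epsilon)\,[\Xi,U_+][\Xi,U_+]^\top.
$$

The Gram matrix of $[\Xi,U_+]$ has smallest eigenvalue at least $1-\|\Xi^\top U_+\|$. Moreover $\mathbb E\|\Xi^\top U_+\|_F^2=K\bar H(u+2\epsilon)=O(K/n)$, so $u\|\Xi^\top U_+\|=o_P(1)$. Therefore, w.h.p.,

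$$
N_D(u+2\epsilon)\le\hat K_\beta-K\le N_D(u-\epsilon).
$$

The two bounds are binomial, with Poisson limits of means $L_\beta e^{-2\kappa\epsilon}$ and $L_\beta e^{\kappa\epsilon}$. Let $\epsilon\downarrow0$. ∎

### A.4 Proof of Theorem 4

By rotation invariance, take $U=I_p$. Write $\Lambda=\Lambda(t)$ and $\varpi=\bar H(2t/3)$. By (F6), $t=O(\log n)$ and

$$
n\,t^6\varpi^2=o(\Lambda).\tag{9}
$$

Theorem 1 gives $|\hat\vartheta-\vartheta|=O_P(n^{-1/2})$. So w.h.p. $\hat a$ is one of the at most three multiples of $\delta$ within distance $\delta$ of $a$. It suffices to prove, for each of these deterministic values, that

$$
\tilde K-K=N_D(t)-\Lambda+o_P(\sqrt\Lambda).\tag{10}
$$

The theorem then follows from the binomial central limit theorem. The function $f$ is now deterministic. It rises from $0$ to $1$ on an interval $[x_0,x_1]\subset[t+a-5\delta,\ t+a-2\delta]$, and $\|f'\|_\infty+\|f''\|_\infty\le Ct$.

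For $x\in\{x_0,x_1\}$, define $g_x(\lambda)=1\{\lambda\le3t/4\}/(x-\lambda)$. For all $\lambda\ge0$,

$$
\Bigl|g_x(\lambda)-\frac1x-\frac\lambda{x^2}\Bigr|\le\frac{C\lambda^2}{t^3},\qquad g_x(\lambda)\ge\frac1x+\frac\lambda{x^2}-\frac{C\lambda}{t^2}1\{\lambda>3t/4\}.\tag{11}
$$

**Lemma A.6.** *Let $A\succeq0$, and let $P$ be its spectral projection on $(3t/4,\infty)$. For a matrix $Z$ and $0\le d\le t$, put $G(x)=Z^\top g_x(A)Z$ and $\mathrm{err}=Ct^3(1+\|Z\|^2)\|PZ\|_F^2$. Then*

$$
N_{dG(x_1)}(1)-\mathrm{err}\le\mathrm{tr}f(A+dZZ^\top)-\mathrm{tr}f(A)\le N_{dG(x_0)}(1)+\mathrm{err}.
$$

*Proof.* Let $Z_2=PZ$, $Z_1=Z-Z_2$ and $B=A+dZ_1Z_1^\top$. Then $B$ commutes with $P$ and agrees with $A$ on the range of $P$. By (F5) on the complementary subspace, $\mathrm{tr}f(B)-\mathrm{tr}f(A)$ lies between the two counts.

Let $E=d(Z_1Z_2^\top+Z_2Z_1^\top+Z_2Z_2^\top)$, so that $B+E=A+dZZ^\top$. Taylor's formula for trace functions gives

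$$
|\mathrm{tr}f(B+E)-\mathrm{tr}f(B)-\mathrm{tr}(f'(B)E)|\le\tfrac12\|f''\|_\infty\|E\|_F^2.
$$

Since $f'(B)$ commutes with $P$, we have $|\mathrm{tr}(f'(B)E)|\le d\|f'\|_\infty\|Z_2\|_F^2$. Finally, $\|E\|_F\le3d\|Z\|\|Z_2\|_F$. ∎

Let $D_-$ retain the entries of $D$ that are at most $2t/3$. Let $\mathcal E$ be the event that

$$
\|Y\|^2\le Cn,\quad\|D\|\le C\log n,\quad\mathrm{tr}D^2\le Cn,\quad\|YD_-Y^\top/n\|\le3t/4,
$$

$$
|\mathrm{tr}D/n-a|\le n^{-1/4},\quad\max_j\bigl|\|y_j\|^2/n-1\bigr|\le n^{-1/4}.
$$

By (F4) and scalar tail bounds, $\mathbb P(\mathcal E^c)=O(n^{-2})$. On $\mathcal E$, the rank inequality and the bound on $\|Y\|$ give

$$
N_{M_0}(3t/4)\le N_D(2t/3),\qquad\lambda_i(M_0)\le C\lambda_i(D)\ \text{ for all }i\le\tilde p.\tag{12}
$$

*Step 1: the null count.* Put $W=\mathrm{tr}f(M_0)$ and $N=N_D(t)$. We show that $\mathrm{Var}(W-N)=o(\Lambda)$.

Let $v_j=y_j/\sqrt n$, $A_j=M_0-d_jv_jv_j^\top$ and $\phi_j(d)=\mathrm{tr}f(A_j+dv_jv_j^\top)-\mathrm{tr}f(A_j)$. By interlacing, $\phi_j$ is nondecreasing with values in $[0,1]$. The Efron–Stein inequality for the independent pairs $(d_j,y_j)$ gives

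$$
\mathrm{Var}(W-N)\le\sum_j\mathbb E\bigl[\phi_j(d_j)-1\{d_j>t\}\bigr]^2\le\Lambda(t-6\delta)-\Lambda(t)+\sum_j\mathbb E\bigl[\phi_j(t-6\delta)+1-\phi_j(t)\bigr]^2.
$$

The difference $\Lambda(t-6\delta)-\Lambda(t)$ is $o(\Lambda)$, by (F6).

On $\mathcal E$, we have $\mathrm{tr}A_j/n=a+O(n^{-1/4})$, $\mathrm{tr}A_j^2\le Cn$ and $\|A_j\|\le C\log n$. Apply the Hanson–Wright inequality conditionally on $A_j$. Outside an event of probability $O(n^{-2})$, the event $\mathcal E$ holds, $v_j^\top A_jv_j=a+O(n^{-1/4})$ and $v_j^\top A_j^2v_j\le C$. Then (11) gives

$$
G_j(x):=v_j^\top g_x(A_j)v_j=(x-a)^{-1}+O(t^{-3}).
$$

Since $\delta\gg1/t$, we get $tG_j(x_1)>1>(t-6\delta)G_j(x_0)$. Lemma A.6 now yields $\phi_j(t-6\delta)+1-\phi_j(t)\le Ct^3\|P_jv_j\|^2$, where $P_j$ is the projection for $A_j$.

This projection is independent of $v_j$ and has rank at most $N_{M_0}(3t/4)$. By (12), and because $n\varpi\to\infty$,

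$$
\mathbb E\|P_jv_j\|^4\le3n^{-2}\,\mathbb E(\mathrm{rank}\,P_j)^2\le C\varpi^2.
$$

The last sum in the variance bound is thus at most $Cnt^6\varpi^2+C/n$, which is $o(\Lambda)$ by (9).

*Step 2: the spikes.* We show that $\mathrm{tr}f(M)-W=K+o_P(\sqrt\Lambda)$. The left side is at most $K$ by interlacing. For the lower bound, let $K\ge1$ and $Z=Y\Xi/\sqrt n$. Since $M\succeq M_0+tZZ^\top$, we apply Lemma A.6 with $A=M_0$ and $d=t$.

Lemma A.3, applied conditionally with $B=D$ and $\nu=8$, shows that w.h.p. $\|Z^\top Z-I\|\le n^{-1/5}$ and $Z^\top M_0Z\succeq(a-n^{-1/5})I$. Put $R=Z^\top PM_0Z\succeq0$. By (11), w.h.p.

$$
tG(x_1)\succeq(1+\delta/t)I-CR/t.
$$

So at most $C\,\mathrm{tr}R/\delta$ eigenvalues of $tG(x_1)$ fail to exceed one. Also $\|PZ\|_F^2\le C\,\mathrm{tr}R/t$. Hence w.h.p. $\mathrm{tr}f(M)-W\ge K-Ct^2\,\mathrm{tr}R$.

Both $M_0$ and $\mathcal E$ are unchanged when we permute the pairs $(d_j,y_j)$ or change the sign of a $y_j$. Therefore $\mathbb E[1_{\mathcal E}Y^\top PM_0Y]$ is a multiple of $I_p$. By (12),

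$$
\mathbb E[1_{\mathcal E}\,\mathrm{tr}R]=\frac K{np}\,\mathbb E\bigl[1_{\mathcal E}\,\mathrm{tr}(PM_0YY^\top)\bigr]\le CK\,\mathbb E\bigl[d_11\{d_1>2t/3\}\bigr]\le CKt\varpi.
$$

The loss is $O_P(\sqrt n\,t^3\varpi)$, which is $o_P(\sqrt\Lambda)$ by (9).

*Step 3: the estimated parameter.* Fix $C_0$, and let $|\vartheta'-\vartheta|\le C_0n^{-1/2}$. The Gamma laws form a regular exponential family, so $\|h_{\vartheta'}/h-1\|_{L^4(H)}=O(n^{-1/2})$. In particular, the $\chi^2$-divergence between the $p$-fold products is bounded. By the Cauchy–Schwarz inequality and Step 1,

$$
|\mathbb E_{\vartheta'}(W-N)-\mathbb E_\vartheta(W-N)|\le C\sqrt{\mathrm{Var}(W-N)}=o(\sqrt\Lambda).
$$

By Hölder's inequality, $|\mathbb E_{\vartheta'}N-\Lambda|\le Cpn^{-1/2}\bar H(t)^{3/4}=o(\sqrt\Lambda)$. Both bounds are uniform in $\vartheta'$. So the term subtracted in Algorithm 2 equals $\mathbb EW+o_P(\sqrt\Lambda)$.

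By Step 2, $\tilde K-K=W-\mathbb EW+o_P(\sqrt\Lambda)$. Step 1 then gives (10). ∎

### A.5 Proof of Theorem 5

Theorems 2–4 hold along every sequence of models, so they hold uniformly over the stated classes. This proves all the achievability claims. In (a), take $\kappa^{-1}\log(1/\beta)=\min\{(t-b_n)/2,\log n\}$.

For the converses, rotate so that $U=I_p$. We use priors whose spikes lie along coordinate vectors, and we let the estimator observe the diagonal matrix $\Sigma$, of which the data are a randomization. For laws $\mathbb Q_0,\ldots,\mathbb Q_J$ and disjoint events $E_0,\ldots,E_J$,

$$
\min_i\mathbb Q_i(E_i)\le\frac1{J+1}\Bigl[1+\sum_{i<J}\mathrm{TV}(\mathbb Q_i,\mathbb Q_{i+1})\Bigr].\tag{13}
$$

Indeed, their densities satisfy $\max_i\pi_i\le\pi_0+\sum_{i<J}(\pi_{i+1}-\pi_i)_+$.

Let $e(x)=\kappa e^{-\kappa x}$ and $e_t(x)=h(t+x)/\bar H(t)$ for $x>0$. As $t\to\infty$, we have $e_t\to e$ pointwise and in $L^1$, and $e_t(x)\ge c\,e(x)/(1+x)$.

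*Parts (a) and (b).* Suppose $\Lambda(t)\to L\in(0,\infty)$. Under $\mathbb Q_k$, place $k$ spikes of size $t$ on a uniformly random set of coordinates. The multiset of positive excesses $\Sigma_{jj}-t$ is sufficient for $k$, because the remaining entries are independent draws from $H$ conditioned on $[0,t]$.

For fixed $k$, the law of this multiset converges in total variation to the law $\mathcal R_k$ of $k$ draws from $h$ together with $\mathrm{Poisson}(L)$ draws from $e$. Both $\mathcal R_0$ and $\mathcal R_1$ give positive density to every one-point configuration, so $\mathrm{TV}(\mathcal R_0,\mathcal R_1)<1$.

If $t-b_n$ does not tend to infinity, pass to a subsequence on which $t\le b_n+C$. Raising $t$ to $b_n+C$ only shrinks the class. Then (13) with $J=1$ proves (a).

For (b), consider the multiset of $k$ draws from $h$ and one from $e$. Its likelihood ratio against $k+1$ draws from $h$ is $(k+1)^{-1}\sum_i(e/h)(x_i)$. This tends to one in $L^1$, by the law of large numbers. So the distance $\epsilon_k$ between these two laws tends to zero.

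Replacing the draws from $e$ one at a time, we find that $\mathcal R_k$ is within $L\epsilon_k$ of the law of $k+\mathrm{Poisson}(L)$ draws from $h$. By unimodality, the distance between a Poisson law and its unit shift is its largest atom. Hence

$$
\lim_{k\to\infty}\mathrm{TV}(\mathcal R_k,\mathcal R_{k+1})=e^{-L}L^{\lfloor L\rfloor}/\lfloor L\rfloor!.
$$

Apply (13) to $\mathbb Q_J,\ldots,\mathbb Q_{2J}$ and the events $\{\check K=k\}$. Let $n\to\infty$, and then $J\to\infty$.

*Part (c).* Fix an integer $k>\theta$ and $\epsilon>0$. For $s\ge0$, let $\varphi_s$ be the density of $s+\mathrm{Gamma}(k,\kappa)$. We work in $L^2((0,\infty),dx/e(x))$, where $\|e\|=1$.

The span of the $\varphi_s$ is dense in this space. Indeed, a function $g$ orthogonal to all of them satisfies $\int_s^\infty(x-s)^{k-1}g(x)\,dx=0$ for every $s\ge0$, and $k$ differentiations give $g=0$. Since $\langle\varphi_s,e\rangle=1$, approximating $e$ and normalizing gives finitely many real $c_i$ and $s_i\ge0$ with

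$$
\sum_ic_i=1,\qquad\Bigl\|\sum_ic_i\varphi_{s_i}\Bigr\|\le1+\epsilon.
$$

Fix $J$, and let $A=2J(z+\epsilon)$. For $0\le\tau\le A$, set $w_i(\tau)=A|c_i|+\tau c_i\ge0$. Under $\mathbb Q_\tau$, each coordinate independently receives at most one spike. With probability $w_i(\tau)\sqrt\Lambda/p$, it receives a spike of size $t+s_i+\mathrm{Gamma}(k-\theta,\kappa)$. Then

$$
K/\sqrt\Lambda\to A\sum_i|c_i|+\tau\quad\text{in probability},\tag{14}
$$

so the prior is concentrated on $\mathcal M(t,K^*)$ with probability tending to one.

The entries $\Sigma_{jj}$ are independent with density $h\cdot(1+\sum_iw_i(\tau)\zeta_i)$, where

$$
\zeta_i(u)=\frac{\sqrt\Lambda}{p}\Bigl[\frac{\varphi_{s_i}(u-t)}{h(u)}-1\Bigr].
$$

Under $H$, each $\zeta_i$ has mean zero. The ratio $\varphi_s/e$ grows polynomially, so dominated convergence gives

$$
p\,\mathbb E\zeta_i\zeta_l=\int\frac{\varphi_{s_i}\varphi_{s_l}}{e_t}-\bar H(t)\to\langle\varphi_{s_i},\varphi_{s_l}\rangle,\qquad p\,\mathbb E|\zeta_i|^3=O(\Lambda^{-1/2}).
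$$

Put $r_\tau=\sum_iw_i(\tau)\varphi_{s_i}$. By Lyapunov's theorem and a Taylor expansion, the log-likelihood ratios against $H^{\otimes p}$ converge jointly to $\mathcal G(r_\tau)-\|r_\tau\|^2/2$, where $\mathcal G$ is the isonormal Gaussian process. The limiting ratios have mean one, so the likelihood ratios are uniformly integrable. Hence

$$
\mathrm{TV}(\mathbb Q_\tau,\mathbb Q_{\tau'})\to2\Phi(\|r_\tau-r_{\tau'}\|/2)-1\le2\Phi\bigl((1+\epsilon)|\tau-\tau'|/2\bigr)-1.
$$

Take $\tau_j=2j(z+\epsilon)$ for $0\le j\le J$. The events $E_j=\{|\check K/\sqrt\Lambda-A\sum_i|c_i|-\tau_j|<z+\epsilon\}$ are disjoint. By (13) and (14),

$$
\limsup_nP_n^*(z\sqrt\Lambda)\le\frac1{J+1}+2\Phi\bigl((1+\epsilon)(z+\epsilon)\bigr)-1.
$$

Let $J\to\infty$ and $\epsilon\downarrow0$. ∎
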